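# Collapse and Preservation of Power-Law Spectra for Random Features with Non-Polynomial Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the eigenvalue decay of a random feature layer applied to Gaussian data whose covariance has eigenvalues of order $j^{-\alpha}$, $\alpha>1$. Paquette, Xiao and Zhu proved that polynomial activations preserve the exponent $\alpha$, and left open whether ReLU, tanh and the sigmoid do the same. We show that ReLU never does: the exponent collapses to $1$ for every $\alpha$. Tanh, sigmoid, softplus and SiLU collapse the exponent to $1$ when $\alpha<2$ and preserve it when $\alpha>2$. At $\alpha=2$ they produce an intermediate exponent, which for tanh and data eigenvalues $Lj^{-2}$ is the root in $(1,2)$ of $\tan(\pi\beta/2)=-\beta\sqrt L$. GELU and erf preserve every exponent. The results concern individual eigenvalues, at both infinite and finite width. For arbitrary activations the dividing line is Gevrey smoothness of order $\alpha/2$. The proof compares the feature kernel with Gaussian kernels one degree at a time, weighing the Fourier decay of the activation against the effective rank of the data.

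## 1 Introduction

The loss of a large neural network often falls as a power of its size, its data and its training time (Kaplan et al., 2020). A leading explanation traces these scaling laws to the spectrum of the data. The covariance eigenvalues of natural data decay roughly as $j^{-\alpha}$, and in solvable models $\alpha$ enters the exponents of the learning curve (Maloney et al., 2022; Bahri et al., 2024; Lin et al., 2024; Paquette et al., 2024).

The features in these models are linear in the data, or are assumed to have a power-law spectrum. Applying the models to networks therefore requires knowing what a nonlinear layer does to the exponent. The working hypothesis has been that it leaves the exponent unchanged.

Paquette, Xiao and Zhu (2026) proved this hypothesis for Gaussian data and polynomial activations. The first of their open questions is the extension to ReLU, tanh and the sigmoid, and their experiments suggest that the exponent is again preserved. We resolve this question. The answer depends on both the activation and $\alpha$, and it is negative for all three activations when $1<\alpha<2$. This range contains the value $\alpha\approx1.3$ that they fit to CIFAR-10.

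### 1.1 Our Contributions

- We give a formula for the feature exponent in terms of the Fourier decay of the activation (Theorem 3.4). It yields collapse for ReLU, preservation for GELU, and a phase transition at $\alpha=2$ for tanh and the sigmoid (Corollary 3.7).
- We prove the same law at finite width. Outside the critical case it covers a constant fraction of all eigenvalues (Theorem 3.5).
- We show that, for any activation of polynomial growth, an exponent above $1$ requires Gevrey smoothness of order $\alpha/2$, and that this order is sharp (Theorem 3.6).

### 1.2 Related Work

**Power-law data.** Linear sketches preserve the data exponent (Lin et al., 2024; Paquette et al., 2024). Wortsman and Loureiro (2025) analyze polynomial kernels on power-law Gaussian data, and Paquette, Xiao and Zhu (2026) analyze polynomial features of finite width. For ReLU, approximate preservation was observed numerically by Maloney et al. (2022), and asymptotic preservation is argued from the dominance of the linear term by Nikolaou et al. (2026, Appendix A.4.5). Karkada et al. (2025) propose a Hermite approximation to kernel eigenstructure on anisotropic data.

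**Smoothness and eigenvalue decay.** In fixed dimension, the link between smoothness and eigenvalue decay is classical (Widom, 1963). Bietti and Bach (2021) and Murray et al. (2023) develop it for neural kernels. Their asymptotic rates depend on the dimension, whereas our constants do not.

**Hermite expansions.** We use the standard expansion of neural kernels by degree (Daniely et al., 2016). Keeping one high degree and using diagonal dominance is a known way to bound the least eigenvalue of a Gram matrix (Oymak and Soltanolkotabi, 2020; Panigrahi et al., 2020). We use it in the last part of the finite-width proof. The relation between Hermite decay and analyticity goes back to Hille (1940).

## 2 Preliminaries

### 2.1 Notation

For a positive semidefinite trace-class operator $A$, $\mu_j(A)$ is its $j$-th largest eigenvalue. We write $A\simeq B$ if $A$ and $B$ have the same nonzero eigenvalues, with multiplicity. We set $\hat x=x/\|x\|$. The variable $g$ is standard normal, and $h_k$ are the Hermite polynomials orthonormal for its law.

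Constants $c,C>0$ may change between lines. They may depend on the activation, the sequence $(\lambda_i)$ below, and fixed parameters such as $p$ and $\epsilon$. They never depend on the dimension, width, eigenvalue index, degree or frequency. The symbol $\asymp$ denotes equality up to such constants.

### 2.2 The Random Feature Spectrum

Fix a summable sequence $\lambda_1\ge\lambda_2\ge\dots>0$. For $d\in\mathbb N\cup\{\infty\}$, the data distribution is $\rho=N(0,H)$ with $H=\operatorname{diag}(\lambda_i)_{i\le d}$. When $d=\infty$ this is a measure on $\ell^2$.

Let the activation $f$ be measurable with at most polynomial growth. Let $W$ have $m$ columns $w_1,\dots,w_m$ with independent standard normal entries. We study
$$K_W=\frac1m\,\mathbb E_{x\sim\rho}\big[f(W^\top x)f(W^\top x)^\top\big],\qquad \hat\mu_j=\mu_j(K_W).$$
Its infinite-width counterpart is the integral operator $T$ on $L^2(\rho)$ with kernel
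$$K(x,y)=\mathbb E_w\big[f(\langle w,x\rangle)f(\langle w,y\rangle)\big],\qquad \mu_j=\mu_j(T).$$
Since $\operatorname{tr}T=\mathbb E K(x,x)\le C$, we always have $\mu_j\le C/j$. Thus $1$ is the smallest possible exponent, and we speak of *collapse* when it is attained.

### 2.3 Applicable Activations

If the distributional derivative $f''$ is a finite signed measure, we take the Lipschitz representative of $f$ and write
$$\chi(\omega)=\int e^{-i\omega t}f''(dt).$$
We call such an $f$ *regular* if two conditions hold. First, on $(0,\infty)$ either $\chi=\psi$ or $\chi=i\psi$, for a positive function $\psi$. Second, $\mathbb Ef'(rg)>0$ for all $r>0$. The following activations are regular.

| Activation | $\psi(\omega)$ |
|---|---|
| ReLU | $1$ |
| tanh | $\pi\omega^2/\sinh(\pi\omega/2)$ |
| sigmoid | $\pi\omega^2/\sinh(\pi\omega)$ |
| softplus | $\pi\omega/\sinh(\pi\omega)$ |
| SiLU | $\pi^2\omega^2\cosh(\pi\omega)/\sinh^2(\pi\omega)$ |
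| GELU | $(1+\omega^2)e^{-\omega^2/2}$ |
| erf | $2\omega e^{-\omega^2/4}$ |

The entries follow from the characteristic functions of the logistic and normal laws. For the second condition, tanh, sigmoid and erf have $f'>0$. The other four satisfy $f(t)-f(-t)=t$, so $\mathbb Ef'(rg)=1/2$.

## 3 Main Results

We first collect the hypotheses. Complete proofs are in the appendix.

**Assumption 3.1.** There are $\alpha>1$ and $c_\pm>0$ with $c_-i^{-\alpha}\le\lambda_i\le c_+i^{-\alpha}$ for all $i$.

**Assumption 3.2.** The activation is regular, and the following limit exists:
$$b=\lim_{\omega\to\infty}\omega^{-2/\alpha}\log\frac1{\psi(\omega)}\in[0,\infty].$$

**Assumption 3.3.** If $0<b<\infty$, then $i^\alpha\lambda_i$ converges to a limit $L$.

Assumption 3.1 is the usual power-law condition. Every activation in the table satisfies Assumption 3.2. Assumption 3.3 concerns only the critical case, where the exponent depends on $L$.

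For $t>0$, let $q=q(t)\in(0,1)$ solve $q/(1-q)^2=t$. For $1/\alpha<p\le1$ define
$$\ell_p(t)=\log\frac{(1-q)^p}{1-q^p},\qquad I_\alpha(p)=\int_0^\infty\ell_p(u^{-\alpha})\,du.$$

**Theorem 3.4 (infinite width).** Under Assumptions 3.1–3.3 with $d=\infty$,
$$\mu_j=j^{-\beta+o(1)}\qquad(j\to\infty).$$
Here $\beta=1$ if $b=0$, and $\beta=\alpha$ if $b=\infty$. Otherwise $\beta$ is the unique solution in $(1,\alpha)$ of
$$\beta\,L^{1/\alpha}I_\alpha(1/\beta)=2b.\tag{1}$$

**Theorem 3.5 (finite width).** Under Assumptions 3.1–3.3, let $\epsilon>0$ and $m\le d\le\infty$. With probability at least $1-Cm^{-c}$,
$$\hat\mu_j\le Cj^{-\beta+\epsilon}\quad\text{for all }j\le m,\qquad \hat\mu_j\ge c\,j^{-\beta-\epsilon}\quad\text{for all }j\le J.$$
Here $J=cm$ if $b\in\{0,\infty\}$, and $J=m^{1/\beta-\epsilon}$ otherwise. If $b<\infty$, the condition $d\ge m$ can be weakened to $d\ge\log^2m$.

The third theorem does not require a regular activation.

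**Theorem 3.6 (arbitrary activations).** Let Assumption 3.1 hold with $d=\infty$.

1. If $\mu_j=O(j^{-1-\epsilon})$ for some $\epsilon>0$, then $f$ agrees almost everywhere with a smooth function satisfying
$$|f^{(n)}(t)|\le C^{n+1}e^{Ct^2}(n!)^{\alpha/2}\qquad\text{for all }n\ge0,\ t\in\mathbb R.$$
2. Suppose $f$ is smooth and $\|f^{(n)}\|_{L^1(\mathbb R)}\le C^n(n!)^s$ for all $n\ge2$. If $s=\alpha/2$, then $\mu_j=O(j^{-1-\epsilon})$ for some $\epsilon>0$. If $0<s<\alpha/2$, then $\mu_j\le j^{-\alpha+o(1)}$.

### 3.1 Interpretation and Consequences

**The classical activations.** The value of $b$ can be read from the table in Section 2.3. At $\alpha=2$, the integral in (1) has a closed form.

**Corollary 3.7.** The exponent $\beta$ in Theorems 3.4 and 3.5 is as follows.

| Activation | $1<\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|
| ReLU | $1$ | $1$ | $1$ |
| tanh | $1$ | root of $\tan\frac{\pi\beta}2=-\beta\sqrt L$ | $\alpha$ |
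| sigmoid, softplus, SiLU | $1$ | root of $\tan\frac{\pi\beta}2=-\frac12\beta\sqrt L$ | $\alpha$ |
| GELU, erf | $\alpha$ | $2$ | $\alpha$ |

The roots are taken in $(1,2)$.

For example, tanh turns $\lambda_j=j^{-2}$ into the exponent $\beta\approx1.40$. Rescaling the weights is equivalent to changing $L$, so at $\alpha=2$ the initialization scale can produce any exponent in $(1,2)$.

When $\alpha<2$, the derivative bound in Theorem 3.6 makes the Taylor series of $f$ converge to $f$ everywhere.

**Observation 3.8.** For $1<\alpha<2$, only an activation that extends to an entire function can give an exponent above $1$.

**Depth.** Put $K^{(1)}=K$ and $K^{(l+1)}(x,y)=\mathbb Ef(\xi_x)f(\xi_y)$, where $\xi$ is a centered Gaussian process with covariance $K^{(l)}$. These are the kernels of an infinitely wide deep network.

**Corollary 3.9.** Let $d=\infty$. In every case of Corollary 3.7 with $\beta=1$, the eigenvalues of $K^{(l)}$ are $j^{-1+o(1)}$ for each fixed $l$.

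**Scaling laws.** The feature exponent determines how quickly an infinitely wide random teacher can be fitted.

**Corollary 3.10.** In the setting of Theorem 3.4, let $f^*$ be a centered Gaussian process with covariance $K$. Then
$$\min_{\dim V=n}\mathbb E\operatorname{dist}(f^*,V)^2=n^{-(\beta-1)+o(1)},\qquad \mathbb E\|e^{-tT}f^*\|^2=t^{-(1-1/\beta)+o(1)}.$$
The minimum is over deterministic subspaces of $L^2(\rho)$.

The first quantity is the best loss attainable with $n$ fixed features. The second is the loss of population gradient flow on the readout, started at zero. Under collapse, neither decays at any polynomial rate.

### 3.2 Technical Comparison to Prior Work

For a polynomial of degree $k$, Paquette, Xiao and Zhu (2026) prove
$$\hat\mu_j\asymp\big(\log^{k-1}(j+1)/j\big)^\alpha\qquad\text{for }j\le cm/\log^{k+1}m,$$
and obtain the remaining eigenvalues up to logarithms. They identify summing these corrections over all degrees as the obstacle for general activations. They also report a numerical floor for the Heaviside function that is consistent with its high degrees.

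Our lower bounds use degrees that grow polylogarithmically with $j$. Such degrees can change the exponent although no fixed degree does. For polynomials their estimates are finer than ours, since they also identify the logarithmic factor.

## 4 Proof Sketch

**One frequency.** The features $e^{i\omega\langle w,x\rangle}$ have the Gaussian kernel $G_\omega(x,y)=e^{-\omega^2\|x-y\|^2/2}$. Its spectrum is a product of geometric distributions, one per data coordinate. The number of coordinates with $\lambda_i^{1/2}>1/\omega$ is of order
$$D=\omega^{2/\alpha}.$$
This count is the effective rank of $H^{1/2}$ at scale $1/\omega$, in the terminology of Bowman and Montúfar (2022). The unit trace of $G_\omega$ is spread over $e^{\Theta(D)}$ eigenvalues.

**Weighing the frequencies.** The activation gives frequency $\omega$ a weight of roughly $\psi(\omega)^2$. If this weight is $e^{-o(D)}$, then about $j=e^{\Theta(D)}$ eigenvalues share a total mass $j^{-o(1)}$, which forces collapse. For tanh the weight is $e^{-(\pi+o(1))\omega}$. Comparing $\omega$ with $\omega^{2/\alpha}$ gives the threshold $\alpha=2$.

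**Avoiding cancellation.** Different frequencies interfere in $K$. Different Hermite degrees do not, since each contributes a positive semidefinite operator. Within one degree, $K$ and $G_\omega$ differ only by a function of $\|x\|$. Pointwise inequalities between these functions give inequalities between all eigenvalues.

## 5 Conclusion and Future Directions

Whether a random layer preserves a power law is decided by a competition between the smoothness of the activation and the decay of the data. Activations with similar graphs, such as tanh and erf or SiLU and GELU, can produce different exponents. It remains open whether preservation persists through several layers, and how training changes the threshold.

**Limitations.** The data are Gaussian and the exponents are asymptotic. For tanh with $\alpha<2$, our lower bound is $j^{-1}\exp(-C(\log j)^{\alpha/2})$, which may overtake $j^{-\alpha}$ only at large $j$. The results therefore do not conflict with experiments in which the head of the spectrum follows the data. In the critical case, our finite-width lower bound stops at $j=m^{1/\beta-\epsilon}$.

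## Appendix

- Appendix A splits the feature kernel by degree.
- Appendix B estimates the spectrum of the Gaussian kernel.
- Appendix C compares the two kernels and proves Theorem 3.4.
- Appendices D and E prove Theorems 3.5 and 3.6.
- Appendix F proves the corollaries.

Assumption 3.1 holds throughout.

## A Decomposition by Degree

We use three standard facts about positive semidefinite trace-class operators. Let $0<p\le1$.

- **(F1)** If $A\preceq B$, then $\mu_j(A)\le\mu_j(B)$. Also $\mu_{nj}(A_1+\dots+A_n)\le\sum_i\mu_j(A_i)$. These are Weyl's inequalities.
- **(F2)** $\operatorname{tr}(\sum_iA_i)^p\le\sum_i\operatorname{tr}A_i^p$ (McCarthy, 1967). Countable sums follow by monotone convergence.
- **(F3)** $\operatorname{tr}A^p\le\sum_i\langle e_i,Ae_i\rangle^p$ for every orthonormal basis, by Jensen's inequality.

Let $a_k(r)=\mathbb Ef(rg)h_k(g)$. Mehler's formula gives
$$K(x,y)=\sum_{k\ge0}a_k(\|x\|)\,a_k(\|y\|)\,\langle\hat x,\hat y\rangle^k.\tag{2}$$
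Write $T=\sum_kT_k$ accordingly. Each $T_k$ is positive semidefinite.

For a function $U\ge0$ with $\mathbb EU(\|x\|)<\infty$, define an operator on symmetric $k$-tensors by
$$S_k[U]=\mathbb E\big[U(\|x\|)\,\hat x^{\otimes k}(\hat x^{\otimes k})^\top\big].$$
It is linear and monotone in $U$, and its trace is $\mathbb EU(\|x\|)$.

**Lemma A.1.** The integral operator with kernel $a(\|x\|)a(\|y\|)\langle\hat x,\hat y\rangle^k$ has the same nonzero eigenvalues as $S_k[a^2]$. In particular, $T_k\simeq S_k[a_k^2]$.

*Proof.* The two operators are $V^*V$ and $VV^*$ for $V\varphi=\mathbb E[\varphi(x)a(\|x\|)\hat x^{\otimes k}]$. ∎

Put $\phi_k(t)=e^{-t^2/2}t^k/\sqrt{k!}$. Thus $\phi_k(t)^2$ is the probability that a Poisson variable of mean $t^2$ equals $k$.

For regular $f$, call $k\ge2$ *active* if $k$ is even and $\chi=\psi$, or if $k$ is odd and $\chi=i\psi$. For $\omega\ge1$ let $\psi_-(\omega)=\min_{[\omega-1/2,\omega]}\psi$.

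**Lemma A.2.** If $f''$ is a finite signed measure, then for $k\ge2$ and $r>0$,
$$a_k(r)=\frac1\pi\int_0^\infty\operatorname{Re}\big(i^{k-2}\chi(s)\big)\,s^{-2}\phi_k(rs)\,ds.\tag{3}$$
If $f$ is regular and $k$ is active, then for all $\omega\ge1$ and $r>0$,
$$|a_k(r)|\ge\frac{\psi_-(\omega)}{4\pi k\omega^2}\,\phi_k(r\omega).\tag{4}$$

*Proof.* Let $\gamma_r$ be the $N(0,r^2)$ density. Rodrigues' formula and two integrations by parts give
$$a_k(r)=\frac{(-r)^k}{\sqrt{k!}}\int\gamma_r^{(k-2)}(t)\,f''(dt).$$
Substitute $\gamma_r(t)=\frac1{2\pi}\int e^{-r^2s^2/2}e^{-ist}ds$ and use $\chi(-s)=\overline{\chi(s)}$. This proves (3).

For active $k$, the integrand in (3) has constant sign, so we may restrict to $s\in[\omega-1/k,\omega]$. On this interval $\psi(s)\ge\psi_-(\omega)$, $s^{-2}\ge\omega^{-2}$, and
$$\phi_k(rs)\ge(s/\omega)^k\phi_k(r\omega)\ge(1-1/k)^k\phi_k(r\omega)\ge\tfrac14\phi_k(r\omega).\qquad∎$$

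**Lemma A.3.** Fix $R>0$. For independent $x,y\sim\rho$ and $1\le k^{1/\alpha}\le d$,
$$\mathbb E\big[\mathbf 1\{\|x\|\le R\}\langle\hat x,\hat y\rangle^{2k}\big]\le Ce^{-ck^{1/\alpha}}.$$

*Proof.* Fix $y$ and let $P$ project onto $y^\perp$. If $\|x\|\le R$, then
$$\langle\hat x,\hat y\rangle^2=1-\|Px\|^2/\|x\|^2\le e^{-\|Px\|^2/R^2}.$$
Gaussian integration and eigenvalue interlacing give
$$\mathbb E_xe^{-k\|Px\|^2/R^2}=\det(I+2kPHP/R^2)^{-1/2}\le\prod_{2\le i\le d}(1+2k\lambda_i/R^2)^{-1/2}.$$
Every factor with $i\le k^{1/\alpha}$ is at most $(1+2c_-/R^2)^{-1/2}$. ∎

Fix a compact interval $\mathcal R\subset(0,\infty)$ such that $\mathbb P(\|x\|\in\mathcal R)\ge0.99$ for every $d$. It exists because $\|x\|\ge|x_1|$ and $\mathbb E\|x\|^2\le C$. Write $x=H^{1/2}z$. By Cauchy–Schwarz, every unit vector $e$ satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal R}(\|x\|)\langle z,e\rangle^2\big]\ge1-\sqrt{0.03}>3/4.\tag{5}$$

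**Lemma A.4.** If $f$ is regular, then $a_1(r)^2\ge cr^2$ on $\mathcal R$, and $\mu_j\ge cj^{-\alpha}$ for $j\le d$.

*Proof.* The function $a_1(r)/r=\mathbb Ef'(rg)$ is continuous and positive, which gives the first claim. With (5) it implies $S_1[a_1^2]\succeq cH$. Now use $T\succeq T_1$ and Lemma A.1. ∎

## B The Spectrum of the Gaussian Kernel

We use $G_\omega$ for both the Gaussian kernel and its integral operator on $L^2(\rho)$, and we write $D=\omega^{2/\alpha}$. Expanding $e^{\omega^2\langle x,y\rangle}$ gives $G_\omega=\sum_kG_{\omega,k}$, where $G_{\omega,k}$ has kernel
$$\phi_k(\omega\|x\|)\,\phi_k(\omega\|y\|)\,\langle\hat x,\hat y\rangle^k.$$
By Lemma A.1, $G_{\omega,k}\simeq S_k[\phi_k(\omega\,\cdot)^2]$. Let $G_\omega^+$ and $G_\omega^-$ be the sums over even and odd $k$. These are the restrictions of $G_\omega$ to even and odd functions.

Put $s_0=(4c_+)^{-1/2}$. Then $2s_0^2\lambda_i\le1/2$, and
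$$\mathbb Ee^{s_0^2\|x\|^2}=\prod_{i\le d}(1-2s_0^2\lambda_i)^{-1/2}\le C.\tag{6}$$

**Lemma B.1.** For $\omega\ge s_0$, $\ \sum_{l\ge k}\operatorname{tr}G_{\omega,l}\le Ce^{-ck/\omega^2}$.

*Proof.* The sum equals $\mathbb P(N\ge k)$, where $N$ given $x$ is Poisson with mean $\omega^2\|x\|^2$. We have $\mathbb E(1+s_0^2/\omega^2)^N=\mathbb Ee^{s_0^2\|x\|^2}$. Apply (6) and Markov's inequality. ∎

In one dimension with data variance $\lambda$, the eigenvalues of $G_\omega$ are $(1-q)q^n$ for $n\ge0$, where $q=q(\omega^2\lambda)$. The $n$-th eigenfunction has parity $(-1)^n$ (Rasmussen and Williams, 2006, Section 4.3.1). Taking products, the eigenvalues in dimension $d$ are
$$P_\omega(\nu)=\prod_{i\le d}(1-q_i)q_i^{\nu_i},\qquad q_i=q(\omega^2\lambda_i).\tag{7}$$
Here $\nu$ ranges over finitely supported multi-indices. Those with $|\nu|=\sum_i\nu_i$ even belong to $G_\omega^+$, and the others to $G_\omega^-$. For $d=\infty$ this follows by truncation: the truncated kernels converge in $L^2(\rho\otimes\rho)$, and the arrays (7) converge in $\ell^1$.

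Consequently
$$\Lambda_\omega(p):=\log\operatorname{tr}G_\omega^p=\sum_{i\le d}\ell_p(\omega^2\lambda_i).$$
For $p\le1$ each term is nonnegative, so $\Lambda_\omega(p)$ is largest when $d=\infty$. It is convex in $p$, and $\Lambda_\omega(1)=0$.

**Lemma B.2.** Let $1/\alpha<p\le1$.

1. $0\le\Lambda_\omega(p)\le CD$.
2. If $i^\alpha\lambda_i\to L$, then $\Lambda_\omega(p)/D\to L^{1/\alpha}I_\alpha(p)$ as $D\to\infty$ and $d/D\to\infty$.
3. $I_\alpha$ is continuous and strictly decreasing, with $I_\alpha(1)=0$ and $I_\alpha(p)\to\infty$ as $p\downarrow1/\alpha$.

*Proof.* Fix $p'\in(1/\alpha,p)$. The function
$$M(u)=\min\{u^{-\alpha p'},\log(2+1/u)\}$$
is decreasing and integrable on $(0,\infty)$. Suppose $F\ge0$ is continuous, with $F(t)=O(t^{p'})$ at zero and $F(t)=O(\log t)$ at infinity. Since $\omega^2\lambda_i\le c_+(i/D)^{-\alpha}$,
$$F(\omega^2\lambda_i)\le CM(i/D),\qquad\text{and hence}\qquad\sum_iF(\omega^2\lambda_i)\le CD.\tag{8}$$
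We have $q(t)\le t$ and $1-q(t)^p\ge p(1-q(t))\ge p/(1+t)$. Thus (8) applies to $F=\ell_p$, proving part 1.

For part 2, write
$$\Lambda_\omega(p)/D=\int_0^{d/D}\ell_p(\omega^2\lambda_{\lceil uD\rceil})\,du.$$
The integrand tends to $\ell_p(Lu^{-\alpha})$ and is dominated by $CM(u)$.

For part 3, $\ell_p(t)=\log\sum_n((1-q)q^n)^p$ is continuous and strictly decreasing in $p$, and vanishes at $p=1$. At $p=1/\alpha$ we have $\ell_p(u^{-\alpha})\sim1/u$ as $u\to\infty$. The claims follow by dominated and monotone convergence. ∎

Part 3 shows that (1) has a unique solution.

We next count eigenvalues by treating (7) as the law of independent random variables. This is the typical-set argument of information theory. It was applied to tensor-product spectra by Lifshits and Tulyakova (2006).

**Lemma B.3.** Let $1/\alpha<p\le1$. There is a continuous function $E_p(\omega)$ with the following properties for $1\le D\le d$. First, $E_p(\omega)\asymp D$. Second, each of $G_\omega^+$ and $G_\omega^-$ has at least $\exp(E_p(\omega)-C\sqrt D)$ eigenvalues of size at least
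$$\exp\Big(\frac{\Lambda_\omega(p)-E_p(\omega)}p-C\sqrt D\Big).$$

*Proof.* Under the probability distribution $Q(\nu)=P_\omega(\nu)^pe^{-\Lambda_\omega(p)}$, the coordinates $\nu_i$ are independent geometric variables with parameters $z_i=q_i^p$. The mean and variance of $-\log Q(\nu)$ are
$$E_p(\omega)=\sum_i\Big[-\log(1-z_i)-\frac{z_i\log z_i}{1-z_i}\Big],\qquad \sum_i\frac{z_i\log^2z_i}{(1-z_i)^2}.$$
By (8), both are at most $CD$, and $E_p$ is continuous. The terms of $E_p$ with $i\le D$ are bounded below, so $E_p(\omega)\ge cD$.

By Chebyshev's inequality, the set
$$\mathcal A=\{\nu:|\log Q(\nu)+E_p(\omega)|\le C\sqrt D\}$$
has $Q$-mass at least $1/2$. It therefore has at least $\frac12\exp(E_p(\omega)-C\sqrt D)$ elements. Each of them satisfies the claimed lower bound on $P_\omega(\nu)$.

To impose a parity, increase $\nu_1$ by one when necessary. This map is at most two-to-one, and it multiplies $P_\omega(\nu)$ by at least $q_1\ge c$. Enlarging $C$ absorbs these constant factors. ∎

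## C Comparison of the Kernels

### C.1 Upper Bound

Let $\chi_+(\omega)=\sup_{s\ge\omega}|\chi(s)|$.

**Lemma C.1.** Let $f''$ be a finite signed measure, and let $1/\alpha<p_0<p<1$. Suppose that
$$\chi_+(\omega)^{2p_0}e^{\Lambda_\omega(p_0)}\le Ce^{-c\omega^{2/\alpha}}\qquad\text{for all }\omega\ge s_0.\tag{9}$$
Then $\operatorname{tr}T^p\le C$.

*Proof.* The operator $T_0$ has rank at most one. Since $f$ is Lipschitz, $S_1[a_1^2]\preceq CH$. Hence $\operatorname{tr}T_0^p+\operatorname{tr}T_1^p\le C$.

For $k\ge2$, Cauchy–Schwarz in (3) gives
$$a_k(r)^2\le C\int_0^\infty(1+s^2)\,|\chi(s)|^2s^{-4}\phi_k(rs)^2\,ds.$$
For $s\le s_0$, we use $s^{-4}\phi_k(rs)^2\le s_0^{2k-4}r^{2k}/k!$ and the boundedness of $\chi$. We divide $[s_0,\infty)$ using the grid $\Omega_k=\{s_0+l/k:l=0,1,\dots\}$. For $\omega\in\Omega_k$ and $s\in[\omega,\omega+1/k]$,
$$\phi_k(rs)^2\le(s/\omega)^{2k}\phi_k(r\omega)^2\le e^{2/s_0}\phi_k(r\omega)^2.$$
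Therefore, for all $r>0$,
$$a_k(r)^2\le CU_k(r)+C\sum_{\omega\in\Omega_k}\chi_+(\omega)^2\phi_k(r\omega)^2,\qquad U_k(r)=\frac{(s_0r)^{2k}}{k!}.$$
By Lemma A.1, (F1) and (F2),
$$\operatorname{tr}T^p\le C+C\sum_{k\ge2}\operatorname{tr}S_k[U_k]^p+C\sum_{k\ge2}\sum_{\omega\in\Omega_k}\chi_+(\omega)^{2p}\operatorname{tr}G_{\omega,k}^p.\tag{10}$$

Consider the first sum. In the standard orthonormal basis of symmetric tensors, $x^{\otimes k}$ has coordinates $\sqrt{k!/\nu!}\,x^\nu$ with $|\nu|=k$. The diagonal entries of $S_k[U_k]$ are thus
$$\frac{s_0^{2k}\,\mathbb Ex^{2\nu}}{\nu!}=\prod_i(s_0^2\lambda_i)^{\nu_i}\frac{(2\nu_i-1)!!}{\nu_i!}\le\prod_i(2s_0^2\lambda_i)^{\nu_i}.$$
By (F3), the first sum is at most $\prod_i(1-(2s_0^2\lambda_i)^p)^{-1}$. This is bounded because $\alpha p>1$.

For the second sum, write $p=(1-\theta)p_0+\theta$ with $0<\theta<1$. Hölder's inequality, $G_{\omega,k}\preceq G_\omega$ and Lemma B.1 give
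$$\operatorname{tr}G_{\omega,k}^p\le(\operatorname{tr}G_{\omega,k}^{p_0})^{1-\theta}(\operatorname{tr}G_{\omega,k})^\theta\le Ce^{\Lambda_\omega(p_0)}e^{-ck/\omega^2}.$$
We have $\chi_+^{2p}\le C\chi_+^{2p_0}$, and each interval $[s_0+n,s_0+n+1)$ contains $k$ grid points. By (9), the second sum in (10) is at most
$$C\sum_{n\ge0}e^{-cn^{2/\alpha}}\sum_{k\ge2}k\,e^{-ck/(s_0+n+1)^2}\le C\sum_{n\ge0}(n+1)^4e^{-cn^{2/\alpha}}<\infty.\qquad∎$$

### C.2 Lower Bound

**Lemma C.2.** Let $f$ be regular and $1/\alpha<p\le1$. For every $j\ge C$ with $\log^2j\le d$, there is a frequency $\omega$ with $\omega^{2/\alpha}\asymp\log j$ such that
$$\mu_j\ge\psi_-(\omega)^2\,e^{\Lambda_\omega(p)/p}\,j^{-1/p}\,e^{-C\sqrt{\log j}}.$$

*Proof.* Let $C_1$ be a constant to be chosen. For large $j$, Lemma B.3 and the intermediate value theorem give $\omega$ with $1\le D\le\log^2j$ and
$$E_p(\omega)=\log j+C_1\sqrt{\log j}.$$
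The right side lies between $\log j$ and $2\log j$. Hence $D\asymp\log j$, with constants independent of $C_1$.

Put $n=\lceil\omega^5\rceil$, which is polylogarithmic in $j$. Choose the sign in $G_\omega^\pm$ to match the parity of the active degrees. If $C_1$ is large enough, Lemma B.3 counts at least $(n+1)j$ eigenvalues. Thus
$$\mu_{(n+1)j}(G_\omega^\pm)\ge e^{\Lambda_\omega(p)/p}j^{-1/p}e^{-C\sqrt{\log j}}.\tag{11}$$

We split $G_\omega^\pm$ into at most $n+1$ summands and bound the $j$-th eigenvalue of each.

- The term of degree $0$ or $1$ contributes at most $\omega^2\lambda_j$. Indeed, $G_{\omega,0}$ has rank one, and $S_1[\phi_1(\omega\,\cdot)^2]\preceq\omega^2H$.
- The degrees above $n$ form one summand. Its trace is at most $Ce^{-c\omega^3}$ by Lemma B.1. This is at most $j^{-\alpha}$, because $\omega^3\ge c(\log j)^{3\alpha/2}$.
- For each active $k\le n$, (4) and Lemma A.1 give
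$$\mu_j(G_{\omega,k})\le\frac{(4\pi n\omega^2)^2}{\psi_-(\omega)^2}\,\mu_j(T_k)\le\frac{(4\pi n\omega^2)^2}{\psi_-(\omega)^2}\,\mu_j.$$

By (F1),
$$\mu_{(n+1)j}(G_\omega^\pm)\le Cn^3\omega^4\psi_-(\omega)^{-2}\mu_j+C\omega^2j^{-\alpha}.$$
Since $\Lambda_\omega(p)\ge0$ and $1/p<\alpha$, the last term is at most half the right side of (11) for large $j$. Rearrange, and absorb $n^3\omega^4$ into $e^{C\sqrt{\log j}}$. ∎

### C.3 Proof of Theorem 3.4

We prove a version that is uniform in $d$. It implies Theorem 3.4 because $j\mu_j^p\le\operatorname{tr}T^p$.

**Proposition C.3.** Let Assumptions 3.1–3.3 hold and let $\epsilon>0$.

1. There is $p\in(0,1]$ with $1/p\ge\beta-\epsilon$ such that $\operatorname{tr}T^p\le C$ for all $d$.
2. We have $\mu_j\ge cj^{-\beta-\epsilon}$. This holds for $j\le d$ if $b=\infty$, and for $d\ge\max\{C,\log^2j\}$ if $b<\infty$.

*Proof.* When $b<\infty$, it suffices to prove part 2 for large $j$, since $\mu_j$ is nonincreasing.

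*Case $b=0$.* Part 1 holds with $p=1$. Apply Lemma C.2 with $p=1$. Here $\Lambda_\omega(1)=0$ and $\psi_-(\omega)=e^{-o(D)}=j^{-o(1)}$, which proves part 2.

*Case $b=\infty$.* By Lemma B.2(1), condition (9) holds for every $p_0\in(1/\alpha,1)$. Lemma C.1 gives part 1, and Lemma A.4 gives part 2.

*Case $0<b<\infty$.* Put $p_*=1/\beta$, so that $L^{1/\alpha}I_\alpha(p_*)=2bp_*$. Both $\chi_+(\omega)$ and $\psi_-(\omega)$ equal $e^{-(b+o(1))D}$.

For $p_0\in(p_*,1)$ we have $L^{1/\alpha}I_\alpha(p_0)<2bp_0$. Lemma B.2(2) then gives (9) for $d=\infty$, and hence for all $d$. Lemma C.1 gives part 1.

For part 2, apply Lemma C.2 with $p=p_*$. We have $d/D\ge c\log j$, so Lemma B.2(2) applies uniformly in $d$ as $j\to\infty$. It yields
$$\psi_-(\omega)^2e^{\Lambda_\omega(p_*)/p_*}=e^{o(D)}=j^{o(1)}.\qquad∎$$

## D Finite Width

Put $\Phi_i=f(\langle w_i,\cdot\rangle)\in L^2(\rho)$ and $y_i=H^{1/2}w_i$. The $y_i$ are independent with law $\rho$. We use two descriptions of $K_W$:
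$$K_W\simeq\hat T:=\frac1m\sum_{i=1}^m\Phi_i\otimes\Phi_i,\qquad(K_W)_{il}=\frac1mK(y_i,y_l).\tag{12}$$
The second holds because $\operatorname{Cov}_x(\langle w_i,x\rangle,\langle w_l,x\rangle)=\langle y_i,y_l\rangle$. We have $\mathbb E\hat T=T$. Also $\|\Phi_i\|^2\le C(1+\|y_i\|^2)$, which has an exponential tail by (6).

*Proof of Theorem 3.5.* We may assume that $m$ is large.

**Upper bound.** Take $p$ from Proposition C.3 with $1/p\ge\beta-\epsilon/2$. Since $\mathbb E\|\hat T-T\|_{HS}^2\le C/m$, we have $\|\hat T-T\|_{op}\le m^{-1/4}$ with probability at least $1-Cm^{-1/2}$. On this event $\hat\mu_j\le Cj^{-1/p}$ for all $j\le m^{p/4}$.

Next, (F3) in an eigenbasis of $T$ and Jensen's inequality give $\mathbb E\operatorname{tr}\hat T^p\le\operatorname{tr}T^p\le C$. Put $\eta=\epsilon p^2/8$. With probability at least $1-Cm^{-\eta}$, we have $\operatorname{tr}\hat T^p\le m^\eta$. For $j>m^{p/4}$ this gives
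$$\hat\mu_j\le m^{\eta/p}j^{-1/p}\le j^{-\beta+\epsilon}.$$

**Lower bound for large eigenvalues.** We use the matrix Chernoff inequality (Tropp, 2012). If $X_i$ are independent positive semidefinite $j\times j$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i\succeq aI$, then $\sum_iX_i\succeq aI/2$ except with probability $je^{-a/(8R)}$.

Suppose $\mu_j\ge m^{-1}\log^3m$. Let $e_l$ be the eigenfunctions of $T$, and put
$$\xi_i=\big(\mu_l^{-1/2}\langle\Phi_i,e_l\rangle\big)_{l\le j}.$$
Then $\mathbb E\xi_i\xi_i^\top=I$ and $\|\xi_i\|^2\le\|\Phi_i\|^2/\mu_j$. Choose $B=C\log m$ so that $\mathbb E[\|\Phi_i\|^2\mathbf 1\{\|\Phi_i\|^2>B\}]\le m^{-2}$. The matrices
$$X_i=\xi_i\xi_i^\top\mathbf 1\{\|\Phi_i\|^2\le B\}$$
satisfy $\mathbb EX_i\succeq I/2$ and $\|X_i\|\le B/\mu_j$. Hence $\frac1m\sum_i\xi_i\xi_i^\top\succeq I/4$, and so $\hat\mu_j\ge\mu_j/4$, except with probability $je^{-c\log^2m}$.

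All such indices are at most $Cm$, so a union bound applies. When $b<\infty$, Proposition C.3 now gives the claimed lower bound for $j\le m^{1/\beta-\delta}$, for any fixed $\delta>0$. This completes the case $0<b<\infty$.

For the other two cases, let $\mathcal I=\{i:\|y_i\|\in\mathcal R\}$. Then $|\mathcal I|\ge m/2$ except with probability $e^{-cm}$.

**The remaining indices when $b=0$.** Choose an active $k$ with $k^{1/\alpha}\asymp\log m$, large enough that the bound in Lemma A.3 with $R=\max\mathcal R$ is at most $m^{-3}$. By Markov's inequality, with probability at least $1-4/m$,
$$\sum_{i,l\in\mathcal I,\ i\ne l}\langle\hat y_i,\hat y_l\rangle^{2k}\le\frac14.$$
The matrix $(\langle\hat y_i,\hat y_l\rangle^k)_{i,l\in\mathcal I}$ has unit diagonal, so on this event it dominates $I/2$. Keep only degree $k$ in (2) and (12). Interlacing gives
$$\hat\mu_j\ge\frac1{2m}\min_{r\in\mathcal R}a_k(r)^2\qquad\text{for }j\le m/2.$$
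Apply (4) with $\omega=\sqrt k/r$. Stirling's formula gives $\phi_k(\sqrt k)^2\ge ck^{-1/2}$. Since $\omega^{2/\alpha}\asymp\log m$ and $b=0$, the minimum is at least $m^{-o(1)}$. Thus for $m^{1-\delta}<j\le m/2$,
$$\hat\mu_j\ge m^{-1-\delta}\ge j^{-(1+\delta)/(1-\delta)}.$$
Taking $\delta$ small in terms of $\epsilon$ completes this case. So far we have used only $d\ge\log^2m$.

**The lower bound when $b=\infty$.** Keep only degree $1$ in (2) and (12). By Lemma A.4,
$$\hat\mu_j\ge c\,\mu_j\Big(\frac1m\sum_{i\in\mathcal I}y_iy_i^\top\Big).$$
Let $\zeta_i$ consist of the first $J=\lfloor cm\rfloor\le d$ coordinates of $\mathbf 1\{i\in\mathcal I\}w_i$. These vectors are i.i.d. with subgaussian norm $O(1)$. By (5), $\mathbb E\zeta_i\zeta_i^\top\succeq3I/4$.

If $J/m$ is a small enough constant, the empirical second-moment matrix of such vectors is within $1/4$ of its expectation in operator norm, except with probability $2e^{-cm}$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). On this event, the compression of $\frac1m\sum_{i\in\mathcal I}y_iy_i^\top$ to the first $J$ coordinates dominates $\frac12\operatorname{diag}(\lambda_1,\dots,\lambda_J)$. Hence $\hat\mu_j\ge c\lambda_j$ for all $j\le J$. ∎

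## E Arbitrary Activations

*Proof of Theorem 3.6(1).* For $k\ge1$, put $A_k=S_k[a_k^2\mathbf 1_{\mathcal R}]$. Then $\mu_j(A_k)\le\mu_j$. On $\mathcal R$ we have $a_k(r)^2\le\mathbb Ef(rg)^2\le C$. Lemma A.3 therefore gives
$$\operatorname{tr}A_k^2\le C\,\mathbb E\big[\mathbf 1_{\mathcal R}(\|x\|)\langle\hat x,\hat y\rangle^{2k}\big]\le Ce^{-c_0k^{1/\alpha}}$$
for some $c_0>0$. For any $N$, Cauchy–Schwarz and the hypothesis yield
$$\operatorname{tr}A_k\le\sqrt{N\operatorname{tr}A_k^2}+\sum_{j>N}\mu_j\le C\sqrt N\,e^{-c_0k^{1/\alpha}/2}+CN^{-\epsilon}.$$
Taking $N=\lceil e^{c_0k^{1/\alpha}/2}\rceil$ gives $\operatorname{tr}A_k\le Ce^{-c_1k^{1/\alpha}}$ for some $c_1>0$. It follows that
$$\mathbb E\Big[\mathbf 1_{\mathcal R}(\|x\|)\sum_ke^{c_1k^{1/\alpha}/2}a_k(\|x\|)^2\Big]<\infty.$$
So there is a single $r\in\mathcal R$ with $|a_k(r)|\le Ce^{-ck^{1/\alpha}}$ for all $k$.

We have $f(rt)=\sum_ka_k(r)h_k(t)$ in Gaussian $L^2$. Cramér's inequality states that $|h_k(t)|\le1.09\,e^{t^2/4}$. Also $h_k^{(n)}=\sqrt{k!/(k-n)!}\,h_{k-n}$ for $k\ge n$. Hence the series and all its derivatives converge locally uniformly, and
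$$\Big|\frac{d^n}{dt^n}f(rt)\Big|\le Ce^{t^2/4}\sum_kk^{n/2}e^{-ck^{1/\alpha}}\le e^{t^2/4}C^{n+1}(n!)^{\alpha/2}.$$
The last step uses $\sup_kk^{n/2}e^{-ck^{1/\alpha}/2}\le(Cn)^{\alpha n/2}$. ∎

*Proof of Theorem 3.6(2).* Integration by parts gives $|\chi(\omega)|\le\omega^{-n}\|f^{(n+2)}\|_{L^1}$. Choosing $n$ as a small multiple of $\omega^{1/s}$ yields
$$\chi_+(\omega)\le Ce^{-c\omega^{1/s}}.$$
If $s<\alpha/2$, Lemma B.2(1) shows that (9) holds for every $p_0\in(1/\alpha,1)$.

If $s=\alpha/2$, fix $p_1\in(1/\alpha,1)$. For $p_0\in(p_1,1)$, convexity gives
$$\Lambda_\omega(p_0)\le\frac{1-p_0}{1-p_1}\Lambda_\omega(p_1)\le C(1-p_0)D,$$
with $C$ independent of $p_0$. Thus (9) holds for $p_0$ close enough to $1$. In both cases Lemma C.1 gives the claim. ∎

## F Proofs of the Corollaries

*Proof of Corollary 3.7.* The table in Section 2.3 gives $b=0$ for ReLU and $b=\infty$ for GELU and erf. For the other four activations, $\log(1/\psi(\omega))\sim\kappa\omega$, with $\kappa=\pi/2$ for tanh and $\kappa=\pi$ otherwise. So $b$ equals $0$, $\kappa$ or $\infty$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$.

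To compute $I_2$, substitute $u=2\sinh\theta$, for which $q(u^{-2})=e^{-2\theta}$. For $1/2<p\le1$,
$$-\int_0^\infty\log(1-q^p)\,du=\sum_{n\ge1}\frac1n\int_0^\infty2e^{-2pn\theta}\cosh\theta\,d\theta=\sum_{n\ge1}\frac{4p}{4p^2n^2-1}=2p-\pi\cot\frac\pi{2p}.$$
The last equality is the partial fraction expansion of the cotangent. At $p=1$ the value is $2$. Subtracting $p$ times this value gives
$$I_2(p)=-\pi\cot\frac\pi{2p}.$$
Equation (1) becomes $\tan(\pi\beta/2)=-\pi\beta\sqrt L/(2\kappa)$. ∎

*Proof of Corollary 3.9.* Put $r(x)=K^{(l)}(x,x)^{1/2}$ and $a(x)=\mathbb Ef'(r(x)g)$. The degree-one term in Mehler's expansion of $K^{(l+1)}$ is $a(x)K^{(l)}(x,y)a(y)$. All other terms are positive semidefinite.

For ReLU, softplus and SiLU, $a=1/2$. For tanh and the sigmoid, $r\le1$ and hence $a\ge c$. Therefore $\mu_j(K^{(l+1)})\ge c\,\mu_j(K^{(l)})$, and the lower bound follows by induction from Theorem 3.4. The upper bound holds because each kernel has finite trace. ∎

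*Proof of Corollary 3.10.* By Ky Fan's principle, the minimum equals $\sum_{j>n}\mu_j$. This is at least $n\mu_{2n}=n^{1-\beta+o(1)}$. The matching upper bound follows by summation if $\beta>1$, and from $\operatorname{tr}T<\infty$ if $\beta=1$.

The second quantity equals $\sum_j\mu_je^{-2t\mu_j}$. It is at most $t^{p-1}\operatorname{tr}T^p$ for $0<p\le1$, so Proposition C.3 gives the upper bound. For the lower bound, fix $\epsilon>0$ and put $n=\lceil t^{1/\beta+\epsilon}\rceil$. For large $t$ we have $\mu_n\le1/t$, so the sum is at least $e^{-2}\sum_{j>n}\mu_j=n^{1-\beta+o(1)}$. Letting $\epsilon\downarrow0$ completes the proof. ∎
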